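# Exact Recovery of Stochastic Block Model from Ising Samples without the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many samples of an Ising model on a stochastic block model (SBM) are needed to recover $k$ communities when the graph is hidden. At low temperature and logarithmic degree, we treat the whole phase of weak repulsion. This phase contains the ordinary ferromagnet, and the previous lower bound there was of order $\log^{1/4}n$. We find the exact polynomial exponents for partial recovery, exact recovery and recovery of the graph, and show that they are all different. At high temperature and degree $\log n$ or $n^\alpha$ with $\alpha<1/2$, we find the sample complexity together with its leading constant. Below it no estimator beats random guessing, and above it a polynomial-time algorithm recovers every label. The constant is the Ingster–Donoho–Jin detection boundary. For $\alpha>0$, it is reached while only a vanishing fraction of the edges can be found.

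**Keywords:** stochastic block model; exact recovery; Ising model; sample complexity; detection boundary

## 1. Introduction

Community detection usually starts from an observed network, and the limits of exact recovery in the SBM are well understood in that setting [1,2]. Often, however, one sees only the states of the nodes, such as votes or answers to polls. Ye [3] modeled this by drawing a graph from the SBM, hiding it, and observing $m$ independent samples of an Ising model on it. He asked for the smallest $m$ that allows exact recovery.

The model has an inverse temperature $\beta$ and a repulsion $\gamma$ between non-adjacent nodes. Let $b\log n/n$ be the edge probability across communities. Zhao, Ye and Huang [4] showed that when $\gamma>b$ and $\beta$ is large enough, a single sample equals the true partition. When $\gamma<b$, the samples are nearly constant and this estimator fails. The ordinary ferromagnet, $\gamma=0$, lies in the second phase. The known sharp results therefore concern a model in which each sample already displays the communities.

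In this article we solve the problem in two regimes where the samples do not display them. At low temperature with $\gamma<b$, the information is carried by rare simultaneous deviations of adjacent nodes. The sample complexity is a power of $n$, which we compute. At high temperature, the information is carried by weak correlations, and we obtain a threshold with a sharp constant. One algorithm, applied to two different matrices, attains both thresholds.

Section 2 discusses earlier work, and Section 3 defines the model. Sections 4 and 5 state the results at low and high temperature. Section 6 gives the algorithm, Section 7 concludes, and Section 8 contains the proofs.

Throughout, $k\ge2$ is fixed and $L=\log n$. Labels lie in the cyclic group $W=\{1,\omega,\dots,\omega^{k-1}\}$. We write $\delta(x,y)$ for the indicator of $x=y$, $\mathrm{dist}$ for Hamming distance, and $S_k(X)$ for the set of relabelings of $X\in W^n$. The adjacency matrix is $A$, the Euclidean and operator norms are $\|\cdot\|$, and TV is total variation distance. A superscript $vw$ means that the names of nodes $v$ and $w$ are exchanged. Positive constants $c,C$ do not depend on $n$ and may change between lines. "Whp" means with probability tending to one.

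## 2. Related Works

For $k=2$ and fixed $\beta$, Ye [3] proved that an explicit bounded number of samples suffices when $\gamma>b$. For $\gamma<b$, he proved that $O(\log^{1/4}n)$ samples do not suffice. The single-sample analysis was extended to $k$ communities in [4], whose normalization we use.

Berthet, Rigollet and Srivastava [5] studied a mean-field model without a random graph, which needs order $n\log n$ samples at high temperature. The equilibrium phases of an Ising model on a two-community SBM are studied in [6]. Methods for finding communities from node signals appear in [7,8].

One can also learn the graph first. The cost of doing so is exponential in $\beta$ times the maximum degree in the worst case [9,10], which gives an upper bound $n^{O(\beta)}$ for fixed $\beta$. We show that any method that first recovers the whole graph has a suboptimal exponent.

The curve in Theorem 2 was found for sparse normal mixtures by Ingster [11] and by Donoho and Jin [12], and for sparse regression in [13,14]. Our converse uses their truncated second moment idea. Thresholding of empirical correlations has been used for graph learning [15] and sparse principal components [16]. Spectral clustering followed by voting is standard [17]. The matrix moment inequality that we use is due to Huang and Tropp [18].

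## 3. Stochastic Block Model and Ising Samples

Fix $a>b>0$. The degree scale is either $s=L$, in which case we put $\alpha=0$, or $s=n^\alpha$ with $0<\alpha<1/2$.

**Definition 1** (Symmetric SBM). Let $k$ divide $n$, and let $X\in W^n$ be uniform among the vectors that use each label $n/k$ times. Given $X$, each pair $uv$ is independently an edge of $G$, with probability $p=as/n$ if $X_u=X_v$ and $q=bs/n$ otherwise.

When $s=L$, we always assume $\sqrt a-\sqrt b>\sqrt k$. This is the threshold for exact recovery when $G$ is observed [1,2]. Put

$$D=\frac{a+(k-1)b}{k},\qquad I(x)=x\log\frac xD-x+D.$$

The mean degree is $Ds+o(1)$. For $t>0$, let $x_t>D$ solve $I(x_t)=t$. When $s=L$, the maximum degree is about $x_1L$.

**Definition 2** (Ising samples). For $\beta=\beta_n>0$ and fixed $\gamma\ge0$, let $\pi_G(\sigma)\propto e^{-\beta H_G(\sigma)}$ on $W^n$, where

$$H_G(\sigma)=\frac{\gamma s}{n}\sum_{u<v}\delta(\sigma_u,\sigma_v)-\Big(1+\frac{\gamma s}{n}\Big)\sum_{uv\in E(G)}\delta(\sigma_u,\sigma_v).\tag{1}$$

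Given $(G,X)$, the data $\Sigma=(\sigma^1,\dots,\sigma^m)$ are independent samples from $\pi_G$.

Thus edges have coupling $\beta$ and non-edges have coupling $-\beta\gamma s/n$. An estimator may be randomized and may know the parameters, but it sees only $\Sigma$.

**Definition 3** (Recovery). An estimator $\hat X$ achieves *exact recovery* if $\hat X\in S_k(X)$ whp. It achieves *almost exact recovery* if $\mathrm{dist}(\hat X,S_k(X))/n\to0$ in probability. The samples are *uninformative* if this ratio tends to $1-1/k$ in probability for every estimator.

## 4. Sample Complexity at Low Temperature

Define

$$\theta_0=2(D-\gamma),\qquad \theta_1=D+x_1-2\gamma,\qquad \theta_2=2(x_{1/2}-\gamma).$$

Strict convexity gives $I((D+x_1)/2)<1/2$, so $\theta_0<\theta_1<\theta_2$.

**Theorem 1.** *Let $s=L$ and $0\le\gamma<b$. Let $\beta$ be bounded with $\beta L/\log L\to\infty$; in particular, $\beta$ may be any positive constant. Let $m=\lfloor n^{\beta\theta}\rfloor$ with $\theta>0$ fixed.*

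1. *If $\theta<\theta_0$, the samples are uninformative. If $\theta>\theta_0$, almost exact recovery is achievable.*
2. *If $\theta<\theta_1$, every estimator has $P(\hat X\in S_k(X))\to0$. If $\theta>\theta_1$, exact recovery is achievable.*
3. *If $\theta<\theta_2$, every estimator of the graph has $P(\hat G=G)\to0$. If $\theta>\theta_2$, the graph can be recovered whp.*

*All three positive statements are achieved in time polynomial in $n$ and $m$.*

For $k=2$ and fixed $\beta$, the sample complexity therefore jumps at $\gamma=b$ from a constant [3] to $n^{\beta\theta_1+o(1)}$. As an example, $k=2$, $a=16$, $b=4$, $\gamma=0$ gives $(\theta_0,\theta_1,\theta_2)\approx(20,\,24.8,\,26.6)$.

The proof rests on the joint law of two spins. We *align* a sample by multiplying it by the element of $W$ that makes its most frequent label equal to $1$. Let $\mathrm{dev}(v)=|\deg(v)/L-D|$.

**Lemma 1.** *Under the assumptions of Theorem 1, whp $G$ has the following property for all $u\ne v$. For $\lambda,\lambda'\in\{1,\omega\}$, let $\nu_{\lambda\lambda'}$ be the probability that an aligned sample has $(\sigma_u,\sigma_v)=(\lambda,\lambda')$. Then*

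$$\nu_{\lambda\lambda'}\ge c\,n^{-\beta(\theta_0+\mathrm{dev}(u)+\mathrm{dev}(v))}.$$

*Up to a factor $1+O(L^{-3})$, the ratio $\nu_{11}\nu_{\omega\omega}/(\nu_{1\omega}\nu_{\omega1})$ equals $e^{2\beta}$ if $uv$ is an edge and is at most $\cosh^2\beta$ otherwise.*

Informally, an edge becomes visible once its endpoints have left the majority together, and this is rarer for nodes of high degree. At $\theta_0$, the edges between typical nodes appear. At $\theta_1$, the nodes of largest degree see their typical neighbors. The last edges, which join two nodes of degree about $x_{1/2}L$, appear at $\theta_2$.

## 5. Sample Complexity at High Temperature

Let $x_+=x_1$ if $s=L$, and $x_+=D$ otherwise. Define

$$\rho^*(\alpha)=\begin{cases}(1-\sqrt\alpha)^2,&0\le\alpha\le1/4,\\ 1/2-\alpha,&1/4<\alpha<1/2.\end{cases}$$

**Theorem 2.** *Let $\gamma\ge0$ and $\limsup\beta s(x_++\gamma)<2$. For fixed $\rho>0$, let*

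$$m=\Big\lfloor\rho\,\frac{2k^2\log n}{(k-1)\beta^2}\Big\rfloor.$$

1. *If $\rho<\rho^*(\alpha)$, the samples are uninformative.*
2. *If $\rho>\rho^*(\alpha)$, exact recovery is achievable in time polynomial in $n$ and $m$.*
3. *If $\rho<1-\alpha$, every estimated set $\hat E$ of $O(ns)$ pairs satisfies $\mathbb E|\hat E\cap E(G)|=o(ns)$.*

For $\alpha>0$ we have $\rho^*(\alpha)<1-\alpha$. Between these values every label can be recovered, although almost none of the edges can.

For $k=2$, $\gamma=0$ and $\alpha>0$, the temperature condition extends up to the mean-field critical point $\beta Ds=2$. When $\beta$ has order $1/s$, the threshold has order $s^2\log n$. This is polynomially smaller than the order $n\log n$ of the mean-field model [5].

To explain the threshold, let $\varphi=k\delta-1$ and

$$Y_{uv}=\frac1{\sqrt{m(k-1)}}\sum_{i=1}^m\varphi(\sigma^i_u,\sigma^i_v).$$

This statistic is roughly standard normal on non-edges and is shifted by $\sqrt{2\rho L}$ on edges. Each row of $Y$ thus resembles a normal mixture with about $s$ shifted coordinates, whose detection boundary is $\rho^*$. Below the boundary, we show that deleting all edges of one node goes unnoticed. Above it, a thresholded version of $Y$ has the communities as its leading structure. Its entries are dependent, and the main work is to control its operator norm.

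## 6. Community Detection Based on Pair Statistics

The algorithm forms a symmetric matrix $M$ with zero diagonal.

**At low temperature**, align the samples. For each pair $uv$, let $N_{\lambda\lambda'}$ count the samples with $(\sigma_u,\sigma_v)=(\lambda,\lambda')$, for $\lambda,\lambda'\in\{1,\omega\}$. Put $M_{uv}=1$ if all four counts are at least $L^6$ and

$$N_{11}N_{\omega\omega}>e^\beta\cosh\beta\cdot N_{1\omega}N_{\omega1}.$$

Otherwise put $M_{uv}=0$.

**At high temperature**, take $r=(1+\rho)/2$ if $\alpha=0$. If $\alpha>0$, discard samples if necessary so that $\rho^*<\rho<1$, and take $r=\min\{1,4\rho\}$. Let $y_*=\sqrt{2rL}$ and $M_{uv}=f(Y_{uv})$. Here $f$ is a translate of a fixed nondecreasing $C^2$ function, with $f=0$ on $(-\infty,y_*-1]$ and $f=1$ on $[y_*,\infty)$.

**Algorithm 1** (Recovery from $M$).

1. Let $\Pi$ be the projection orthogonal to $\mathbf 1$, and put $M^\circ=\Pi M\Pi$.
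2. Let $\hat P$ project onto the top $k-1$ eigenvectors of $M^\circ$.
3. For each $\lambda\in W$, pick a uniformly random unlabeled node $u$. Give label $\lambda$ to all unlabeled $v$ with $(n/k)\hat P_{uv}>1/2-1/k$. Label any remaining nodes arbitrarily.
4. Repeat $\lceil L\rceil$ times, simultaneously for all $v$: set $\hat X_v\leftarrow\arg\max_\lambda\sum_{u:\hat X_u=\lambda}M^\circ_{vu}$.

Let $\mathbf 1_\lambda$ be the indicator vector of community $\lambda$. Let $P$ be the projection of rank $k-1$ with entries $\varphi(X_u,X_v)/n$.

**Lemma 2.** *Suppose $M=z\mathbf 1\mathbf 1^T+\Lambda P+\Xi$, where $z\in\mathbb R$, $\Lambda>0$ and $\|\Xi\|=o(\Lambda)$. Then Algorithm 1 achieves almost exact recovery. It achieves exact recovery if, in addition, for some fixed $\varepsilon\in(0,1)$,*

$$\big(M(\mathbf 1_{X_v}-\mathbf 1_\lambda)\big)_v\ge\varepsilon\Lambda\quad\text{for all }v\text{ and }\lambda\ne X_v.\tag{2}$$

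## 7. Conclusions

Theorem 1 determines the exponent in the sample complexity problem of [3] throughout the phase $\gamma<b$, for any fixed number of communities. Theorem 2 gives a sharp threshold at high temperature. Neither regime has a gap between what is statistically possible and what is efficiently achievable.

Some cases are not covered. For $s=L$ and $\gamma<b$, these are the temperatures with $\beta L$ between a constant and order $\log\log n$. We also do not treat the line $\gamma=b$ at low temperature, polynomial degrees outside the condition of Theorem 2, or the behavior exactly at the thresholds.

## 8. Proof of Main Theorems

### 8.1. Common Lemmas

**Proof of Lemma 2.** We have $M^\circ=\Lambda P+\Xi^\circ$ with $\|\Xi^\circ\|\le\|\Xi\|$. Since the ranks are bounded, the Davis–Kahan theorem gives $\|\hat P-P\|_F=o(1)$. The test in step 3 therefore decides correctly whether $X_u=X_v$ for all but $o(n^2)$ pairs. Whp each chosen node belongs to only $o(n)$ wrong pairs and lies in a community not yet used. Step 3 thus makes $o(n)$ errors, after renaming labels.

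Call $v$ *weak* if $(M^\circ(\mathbf 1_{X_v}-\mathbf 1_\lambda))_v<\varepsilon\Lambda/2$ for some $\lambda\ne X_v$. This quantity equals $\Lambda+(\Xi^\circ(\mathbf 1_{X_v}-\mathbf 1_\lambda))_v$, so there are $O(n\|\Xi\|^2/\Lambda^2)=o(n)$ weak nodes. Under (2) there are none, because replacing $M$ by $M^\circ$ changes its left side by $n^{-1}\mathbf 1^T\Xi(\mathbf 1_{X_v}-\mathbf 1_\lambda)=o(\Lambda)$.

Suppose the current labeling has $e=o(n)$ errors. Let $y_\lambda$ be its indicator vector of label $\lambda$ minus $\mathbf 1_\lambda$. Then $\sum_\lambda\|y_\lambda\|^2=2e$, and the entries of $\Lambda Py_\lambda$ are $o(\Lambda)$. A node that is not weak can be wrong in the next round only if $|(\Xi^\circ y_\lambda)_v|\ge\varepsilon\Lambda/5$ for some $\lambda$. For large $n$, at most $e/3$ nodes satisfy this. The next round has at most $e/3$ errors besides the weak nodes. Both claims follow, since $n3^{-L}<1$. $\square$

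**Lemma 3.** *Whp, $A$ satisfies the hypotheses of Lemma 2, including (2), with $\Lambda=(a-b)s/k$ and $\|\Xi\|=O(\sqrt s)$.*

**Proof.** Up to a diagonal matrix of norm $p$, the mean $\mathbb E[A|X]$ is $z\mathbf 1\mathbf 1^T+\Lambda P$. For independent edges with probabilities at most $p$ and $np\ge c\log n$, whp $\|A-\mathbb E[A|X]\|=O(\sqrt{np})$ [19, Theorem 5.2].

With $t=\frac12\log(a/b)$, the Chernoff bound shows that (2) fails for given $v,\lambda$ with probability at most

$$\exp\{t\varepsilon\Lambda-s(\sqrt a-\sqrt b)^2/k+o(1)\}.$$

This is $o(1/n)$ for small $\varepsilon$. $\square$

**Lemma 4.**

1. *Suppose that for every fixed $N$ there are pairs $(G^j,X^j)$, $j\le N$, coupled with $(G,X)$ and each having its law, such that $m\,\mathrm{TV}(\pi_G,\pi_{G^j})\to0$ in probability. If the sets $S_k(X^j)$ are whp distinct, every estimator has $P(\hat X\in S_k(X))\to0$. If the $G^j$ are whp distinct, every estimator has $P(\hat G=G)\to0$.*
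2. *Let $v$ be an independent uniform node, and let $w$ be a random node chosen from $(G,X,v)$. Suppose the conditional law of $X_w$ given $(G,X,v)$ tends in probability to the uniform law. If the laws of $(\Sigma,X,v)$ and $(\Sigma,X^{vw},v)$ are at distance $o(1)$, the samples are uninformative.*

**Proof.** (1) The success probability multiplied by $N$ equals $\mathbb E\sum_j\pi_{G^j}^{\otimes m}(\hat X\in S_k(X^j))$. Replacing each measure by $\pi_G^{\otimes m}$ costs $o(1)$, and the events are whp disjoint. The success probability is therefore at most $1/N+o(1)$. The argument for graphs is the same.

(2) Let $u$ be another independent uniform node. Then

$$P(\hat X_u=\hat X_v,X_u=X_v)=P(\hat X_u=\hat X_v,X_u=X_w)+o(1)=\tfrac1kP(\hat X_u=\hat X_v)+o(1).$$

Let $z_{\lambda\lambda'}$ be the fraction of nodes with estimated label $\lambda$ and true label $\lambda'$, and let $z_\lambda=\sum_{\lambda'}z_{\lambda\lambda'}$. The display says that $\mathbb E\sum_{\lambda,\lambda'}(z_{\lambda\lambda'}-z_\lambda/k)^2\to0$. Hence the agreement under every relabeling tends to $1/k$. $\square$

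### 8.2. Proof of Theorem 1

Here $s=L$, and $n^{c\beta}$ exceeds every fixed power of $L$. Call $v$ *$\eta$-atypical* if $\mathrm{dev}(v)\ge\eta$.

**Lemma 5.** *For fixed $\eta>0$, the following hold whp.*

1. *Every node has $\mathrm{dev}(v)\le x_1-D+\eta$. Every edge has $\mathrm{dev}(u)+\mathrm{dev}(v)\le2(x_{1/2}-D)+\eta$.*
2. *There are at most $n^{1-c}$ $\eta$-atypical nodes. Every node has at most $C$ such neighbors, and every connected set of such nodes has size at most $C$. No cycle of any given fixed length contains one.*
3. *If $\eta$ is small, then for each integer $j\in[(D-\eta)L,(x_1-\eta)L]$, every community has $n^{1-I(j/L)+o(1)}$ nodes of degree $j$. These $k$ counts agree up to a factor $1+o(1)$.*

**Proof.** Since $I''$ is decreasing, $I(D-t)\ge I(D+t)$ for $0\le t\le D$. Chernoff bounds give $P(\mathrm{dev}(v)\ge t)\le n^{-I(D+t)+o(1)}$.

Consider a fixed graph with $j$ nodes and $e$ edges. The degrees from the nodes of a copy to the rest of $G$ are independent. The expected number of copies whose $i$th node has deviation at least $t_i$ for every $i$ is therefore at most

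$$n^{\,j-e-\sum_iI(D+t_i)+o(1)}.\tag{3}$$

Part 1 follows by applying (3) to a node and to an edge, using convexity of $I$ and a finite grid of values $t_i$. Part 2 follows by applying it to a node, stars, trees and cycles.

For part 3, the Poisson approximation of binomial point probabilities gives $P(\deg v=j)=n^{-I(j/L)+o(1)}$, and this probability is the same for all $v$. Two degrees are independent given the pair joining them. The covariance of the corresponding events is thus $O(p)P(\deg v=j)^2$. Each mean count is at least $n^c$, so Chebyshev's inequality and a union bound over $j$ finish the proof. $\square$

Put $\eta_0=(D-\gamma)/2$, and call $v$ *loose* if $\deg v\le(D-\eta_0)L$. Every other node has $\deg v-\gamma L>\eta_0L$. Let

$$F(\sigma)=\{v:\sigma_v\ne1\},\qquad \Omega=\{\sigma:|F(\sigma)|\le(\beta L)^{-1/4}n\},\qquad \nu=\pi_G(\cdot\mid\Omega).$$

**Lemma 6.** *Whp, the law of an aligned sample is within $e^{-n}$ of $\nu$. Moreover, for every set $K$ of bounded size, every $\tau\in W^K$, and every $w\notin K$ that is not loose,*

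$$\nu(w\in F\mid\sigma_K=\tau)\le Ce^{-\beta(\deg w-\gamma L)}.\tag{4}$$

**Proof.** Suppose the largest label class of $\sigma$ has size $n-j$. Then at least $nj/2$ pairs have different labels. By (1) and the spectral bound in Lemma 3,

$$H_G(\sigma)-H_G(\mathbf 1)\ge(b-\gamma)Lj/2-Cn\sqrt L.$$

The states with $j>(\beta L)^{-1/4}n$ thus have total probability at most $k^ne^{-cn(\beta L)^{3/4}}\le e^{-n}$. Label symmetry gives the first claim.

For (4), let $U$ be the component containing $w$ of the graph induced on the non-loose nodes of $F\setminus K$. Obtain $\sigma'$ by giving label $1$ to $U$. Then $\sigma'\in\Omega$ and $\sigma'_K=\tau$.

Each node of $U$ has boundedly many neighbors that are loose or in $K$. All its other neighbors outside $U$ have label $1$. The number of monochromatic edges therefore increases by at least

$$\sum_{u\in U}\deg u-2e(U)-C|U|,$$

where $e(U)$ counts the edges inside $U$. The number of monochromatic pairs increases by at most $n|U|$.

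Since $|U|=o(n)$, the spectral bound gives $2e(U)\le p|U|^2+C\sqrt L|U|=o(L)|U|$. Also $e(U)=0$ if $|U|=1$. Hence

$$H_G(\sigma)-H_G(\sigma')\ge\deg w-\gamma L-C+(|U|-1)\eta_0L/2.$$

There are at most $(CL)^{2(j-1)}$ connected sets of size $j$ containing $w$. For each of them, the map $\sigma\mapsto\sigma'$ is at most $k^j$-to-one. Summing the geometric series with ratio $k(CL)^2n^{-\beta\eta_0/2}=o(1)$ proves (4). $\square$

Applying (4) twice shows that distinct non-loose nodes satisfy

$$\nu(u,v\in F)\le Ce^{-\beta(\deg u+\deg v-2\gamma L)}.\tag{5}$$

**Proof of Lemma 1.** We may work with $\nu$. Let $K$ consist of $u$, $v$ and all nodes reachable from them by steps to loose nodes. By Lemma 5, $|K|$ is bounded. The graph $G[K]$ is a forest, since a cycle in it would contain a loose node. Its outer boundary consists of $O(L)$ nodes, none of them loose.

Let $\mathcal E$ be the event that this boundary has label $1$ and $|F\setminus K|\le n/L^4$. By (4), Lemma 5 and Markov's inequality, $\nu(\mathcal E\mid\sigma_K=\tau)=1-O(L^{-3})$ for every $\tau$.

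Given any configuration outside $K$ that lies in $\mathcal E$, formula (1) shows that the probability of $\tau$ is proportional, up to $1+O(L^{-3})$, to

$$\exp\Big\{\beta\sum_{xy\in E(G[K])}\delta(\tau_x,\tau_y)+\beta\sum_{x\in K}(d_x-\gamma L)\delta(\tau_x,1)\Big\}.\tag{6}$$

Here $d_x$ counts the neighbors of $x$ outside $K$. Since $\nu(\tau)=\nu(\tau,\mathcal E)/\nu(\mathcal E\mid\tau)$, the same approximation holds for the marginal of $\nu$ on $K$.

The measure (6) is within constant factors of a product measure. In that product measure, each label at $x$ has probability at least $ce^{-\beta|\deg x-\gamma L|}$. As $|\deg x-\gamma L|\le(D-\gamma+\mathrm{dev}(x))L$, the lower bound follows.

We now compute the ratio under (6). If $uv$ is an edge, it is a bridge of the forest, and the ratio is $e^{2\beta}$. If $u$ and $v$ lie in different components, it is $1$.

Otherwise, let $u'$ and $v'$ be the first and last interior nodes of the path from $u$ to $v$. Put $g(\lambda)=e^{\beta(\delta(\lambda,\omega)-\delta(\lambda,1))}$. With expectations conditional on $\tau_u=\tau_v=1$, the ratio is

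$$\frac{\mathbb E[g(\tau_{u'})g(\tau_{v'})]}{\mathbb Eg(\tau_{u'})\,\mathbb Eg(\tau_{v'})}.$$

Since $e^{-\beta}\le g\le e^\beta$, we have $g^2\le2g\cosh\beta-1$. This implies $\mathbb Eg^2\le\cosh^2\beta\,(\mathbb Eg)^2$. The Cauchy–Schwarz inequality bounds the ratio by $\cosh^2\beta$. $\square$

**Proof of Theorem 1.** Throughout, $\eta>0$ is a sufficiently small constant.

*Achievability.* By Chernoff bounds, whp every count with mean at least $L^6/10$ has relative error at most $L^{-2}$, and every other count is below $L^6$. On the logarithmic scale, the threshold $e^\beta\cosh\beta$ differs from both $e^{2\beta}$ and $\cosh^2\beta$ by $\beta-\log\cosh\beta\gg L^{-2}$. By Lemma 1, $M$ has no false edges and contains every edge with

$$\mathrm{dev}(u)+\mathrm{dev}(v)\le\theta-\theta_0-\eta.$$

We combine this with Lemma 5.

- If $\theta>\theta_2$, then $M=A$.
- If $\theta>\theta_1$, both ends of a missed edge are $\eta$-atypical. Each node then misses $O(1)$ edges, and Lemmas 2 and 3 give exact recovery.
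- If $\theta>\theta_0$, every missed edge has an $\eta$-atypical end. Then $0\le A-M\le Q+Q^T$ entrywise, where $Q$ has row sums $O(1)$ and column sums $O(L)$. Hence $\|A-M\|=O(\sqrt L)$, which gives almost exact recovery.

*Exchanging two nodes.* Suppose $\deg v=\deg w$. The measures $\pi_G$ and $\pi_{G^{vw}}$ have the same normalizing constant. They agree at $\sigma$ if $\sigma_v=\sigma_w$, or if all other neighbors of $v$ and $w$ share one label. If $v,w$ are not loose and have no $\eta$-atypical neighbors, then (5) gives

$$\mathrm{TV}(\pi_G,\pi_{G^{vw}})\le CL\,n^{-\beta(\deg(v)/L+D-\eta-2\gamma)}+e^{-n}.\tag{7}$$

*Converse for $\theta<\theta_0$.* Choose $v$ uniformly, and choose $w$ uniformly among the nodes of the same degree. Exchanging their names in $(G,X)$ preserves the law of $(G,X,v,w)$.

Both nodes are marginally uniform, so whp neither they nor their neighbors are $\eta$-atypical. By (7), $m\,\mathrm{TV}(\pi_G,\pi_{G^{vw}})\to0$ in probability. By Lemma 5(3), $X_w$ is conditionally asymptotically uniform. Lemma 4(2) applies.

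*Converse for $\theta<\theta_1$.* Let $S$ be the set of nodes of degree $\lfloor(x_1-\eta)L\rfloor$ that have no $\eta$-atypical neighbor. By Lemma 5(3) and (3), whp $S$ has at least $n^c$ nodes in each community.

Choose uniformly a list of $N$ disjoint pairs $v_jw_j$ in $S$ with $X_{v_j}\ne X_{w_j}$. Let $(G^j,X^j)$ result from exchanging the $j$th pair, and change nothing if no such list exists. The exchange preserves $S$, the admissibility of the list, and the number of admissible lists. It therefore preserves the law of $(G,X)$. Whp the sets $S_k(X^j)$ are distinct, so (7) and Lemma 4(1) apply.

*Converse for $\theta<\theta_2$.* Choose $\eta$ so that $1/3<I(x_{1/2}-\eta)<1/2$. Call a node *heavy* if it has true label $1$ and degree at least $(x_{1/2}-\eta)L$. By (3), whp the edges between heavy nodes form a matching.

This matching has at least $n^c$ edges whp. To see this, fix $\lfloor n/L\rfloor$ nodes of community $1$ and reveal their edges to the rest of the graph. Whp at least $n^{1/2+c}$ of them are already heavy, and the pairs among these are still unrevealed.

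Choose uniformly a list of $2N$ distinct oriented edges of the matching, grouped in pairs. Obtain $G^j$ by replacing the $j$th pair $uv,u'v'$ with $uv',u'v$. Again change nothing if the construction is impossible. This operation preserves all degrees and $P(G\mid X)$, and it is an involution on graphs with lists. Hence $(G^j,X)$ has the law of $(G,X)$.

The difference $H_{G^j}-H_G$ is bounded. It vanishes unless $\sigma_u\ne\sigma_{u'}$ and $\sigma_v\ne\sigma_{v'}$, which puts two heavy nodes in $F$. By (5),

$$\mathrm{TV}(\pi_G,\pi_{G^j})\le Cn^{-\beta(\theta_2-2\eta)}+Ce^{-n}.$$

Lemma 4(1) completes the proof. $\square$

### 8.3. Proof of Theorem 2

Let $\Delta=(x_++\eta)s$, with $\eta$ so small that $\beta(\Delta+\gamma s)/2\le c_0<1$. Call a graph *good* if its degrees are at most $\Delta$ and any two nodes have at most $C$ common neighbors. Subgraphs of good graphs are good. Since $np^2\le n^{-c}$, union bounds give $sP(G\text{ is not good})\to0$ for a large constant $C$.

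Let $R_{uv}$ be half the absolute value of the coupling of $uv$, with $R_{uu}=0$. Changing $\sigma_u$ changes the conditional law of $\sigma_v$ by at most $\tanh R_{uv}\le R_{uv}$ in total variation. For a good graph, the symmetric matrix $R$ has row sums at most $c_0$. This is Dobrushin's condition.

The condition has the following standard consequences. They also hold after conditioning on a spin, and for products of copies of the measure.

- **Covariance bound [20].** For $u\ne v$ and $|g|,|g'|\le1$, we have $|\mathrm{Cov}(g(\sigma_u),g'(\sigma_v))|\le C\sum_{j\ge1}(R^j)_{uv}$.
- **Poincaré inequality [21].** We have $\mathrm{Var}\,g\le C\sum_x\mathbb E(g(\sigma)-g(\sigma^{(x)}))^2$, where $\sigma^{(x)}$ has site $x$ resampled from its conditional law.
- **Gaussian concentration [22].** If changing site $x$ changes $g$ by at most $y_x$, then $P(|g-\mathbb Eg|\ge t)\le2e^{-ct^2/\|y\|^2}$.

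The next lemma is a form of the inequality in [18]. We include its short proof.

**Lemma 7.** *For a symmetric matrix-valued function $\Phi$ of the samples, let*

$$\Gamma=\sum_{v,i,\lambda}\big(\Phi(\Sigma)-\Phi(\Sigma\text{ with }\sigma_v^i\text{ set to }\lambda)\big)^2.$$

*For a good graph and fixed odd $j$, we have $\mathbb E\,\mathrm{tr}(\Phi-\mathbb E\Phi)^{2j}\le C_j\,\mathbb E\,\mathrm{tr}\,\Gamma^j$.*

**Proof.** Let $Z=\Phi(\Sigma)-\Phi(\tilde\Sigma)$, where $\tilde\Sigma$ is an independent copy. Then $\mathbb EZ^j=0$. Expanding in the eigenbases of symmetric matrices $Z,Z'$ gives

$$\|Z^j-Z'^j\|_F^2\le j^2\,\mathrm{tr}\big[(Z-Z')^2(Z^{2j-2}+Z'^{2j-2})\big].$$

Apply the Poincaré inequality to each entry of $Z^j$. Since resampling gives an exchangeable pair,

$$\mathbb E\,\mathrm{tr}Z^{2j}\le Cj^2\,\mathbb E\,\mathrm{tr}[(\Gamma+\tilde\Gamma)Z^{2j-2}].$$

Hölder's and Jensen's inequalities finish the proof. $\square$

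In Lemmas 8–10, probabilities are conditional on $(G,X)$ with $G$ good, and all bounds are uniform. Put $\mu=\sqrt{2\rho L}$ and $\mu_{uv}=\mathbb EY_{uv}$. Note that $m\ge cs^2L$.

**Lemma 8.**

1. *We have $\mu_{uv}=\mu A_{uv}+O(\sqrt L/s)$ and $\sum_{u\ne v}|\mu_{uv}|=O(s\sqrt L)$.*
2. *For boundedly many distinct nodes $u_l\ne v$ and numbers $y_l=O(\sqrt L)$,*
$$P\Big(\sum_ly_l(Y_{u_lv}-\mu_{u_lv})\ge\sum_ly_l^2\Big)\le n^{o(1)}e^{-\sum_ly_l^2/2}.$$
3. *For a non-edge $uv$, let $\xi_{uv}=d\pi_{G+uv}^{\otimes m}/d\pi_G^{\otimes m}$. For fixed $t>0$, we have $\mathbb E\xi_{uv}^t=n^{t(t-1)\rho+o(1)}$.*

**Proof.** (1) The off-diagonal entries of $R^2$ are $O(\beta^2)$, and its diagonal entries are $O(\beta^2s)$. All entries of $R^j$ are therefore $O(c_0^j\beta^2)$ for $j\ge3$. The marginals are uniform, so the covariance bound gives $P(\sigma_u=\sigma_v)=1/k+O(\beta/s)$ on non-edges.

Adding the edge $uv$ multiplies the odds of $\sigma_u=\sigma_v$ by $e^{\beta'}$, where $\beta'=\beta(1+\gamma s/n)$. Applying the previous estimate to $G-uv$ shows that on edges

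$$P(\sigma_u=\sigma_v)=\frac1k+\frac{\beta(k-1)}{k^2}+O(\beta/s).$$

This proves the first claim. The second follows because $\sum_{j\ge1}R^j$ has row sums $O(\beta s)$.

(2) By label symmetry, the joint law of the variables $\varphi(\sigma_{u_l},\sigma_v)$ is unchanged by conditioning on $\sigma_v=1$. Their variances are $k-1+o(1)$, and their covariances are $o(1)$ by the covariance bound. The sum in the statement thus has $m$ independent centered terms of size $o(1)$, with total variance $\sum y_l^2+o(L)$. Apply the exponential Markov inequality with parameter one.

(3) For one sample, the likelihood ratio is $e^{\beta'\delta(\sigma_u,\sigma_v)}$ divided by its mean. A Taylor expansion gives

$$\log\mathbb E\xi_{uv}^t=m\Big[\frac{t(t-1)(k-1)}{2k^2}+o(1)\Big]\beta^2.\qquad\square$$

**Lemma 9.** *Let $U$ be a set of at least $n/(2k)$ non-neighbors of $v$, with $v\notin U$. For fixed $t\in(1,2]$,*

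$$\mathrm{TV}\Big(\frac1{|U|}\sum_{u\in U}\pi_{G+uv}^{\otimes m},\ \pi_G^{\otimes m}\Big)\le n^{(t-1)\rho+1/t-1+o(1)}.$$

**Proof.** Let $T=n^{(t-1)\rho+1/t}$ and $\bar\xi_u=\min\{\xi_{uv},T\}$. Lemma 8(3) gives

$$\mathbb E(\xi_{uv}-T)_+\le T^{1-t}\mathbb E\xi_{uv}^t=n^{o(1)}\frac Tn,\qquad \mathbb E\bar\xi_u^2\le T^{2-t}\mathbb E\xi_{uv}^t=n^{o(1)}\frac{T^2}n.$$

By label symmetry, we may condition on $\sigma_v^i=1$ for all $i$. Changing $\sigma_u^i$ then affects only $\bar\xi_u$, and changes it by $O(\beta)\bar\xi_u$. The Poincaré inequality gives

$$\mathrm{Var}\sum_{u\in U}\bar\xi_u\le Cm\beta^2\sum_{u\in U}\mathbb E\bar\xi_u^2\le n^{o(1)}T^2.$$

Since $\mathbb E\xi_{uv}=1$, it follows that $\mathbb E\big||U|^{-1}\sum_u\xi_{uv}-1\big|\le n^{o(1)}T/n$. $\square$

For $\alpha>0$ and $\rho^*<\rho<1$, recall that $r=\min\{1,4\rho\}>\rho$. Put $h=(\sqrt r-\sqrt\rho)^2$. Checking the cases $\rho\ge1/4$ and $\rho<1/4$ gives

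$$h<\alpha,\qquad h<r,\qquad 1-r<2(\alpha-h).\tag{8}$$

**Lemma 10.** *In this case there is $\varepsilon>0$ such that whp*

$$\|M-\mathbb EM\|\le n^{\alpha-h-\varepsilon},\qquad \max_{v,\lambda}\big|((M-\mathbb EM)\mathbf 1_\lambda)_v\big|\le n^{\alpha-h-\varepsilon}.$$

**Proof.** Let $N_0=n^{\varepsilon+\max\{1-r,\alpha-h\}}$. By (8), we can choose $\varepsilon$ so that $n^\varepsilon\sqrt{N_0}\le n^{\alpha-h-\varepsilon}$. Then $N_0\le m/L^2$ for large $n$. We use two events, each of which fails with probability smaller than every fixed power of $1/n$.

The first event is that $S_v=\{w\ne v:Y_{vw}>y_*-2\}$ has size at most $N_0$ for every $v$. Use Lemma 8(2) with $y_l=y_*-2-\mu_{u_lv}$. It bounds the $j$th factorial moment of $|S_v|$ by $n^{o(1)}(n^{1-r}+\Delta n^{-h})^j$. Thus $P(|S_v|>N_0)\le n^{-j\varepsilon+o(1)}$ for every fixed $j$.

The second event is that

$$\sum_{i=1}^m\Big(\sum_wy_w\varphi(\lambda,\sigma^i_w)\Big)^2\le Cm\|y\|^2\tag{9}$$

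for all $\lambda$ and all $y$ with at most $N_0$ nonzero entries. For a fixed unit vector $y$, the inner sums are independent, centered and sub-Gaussian. Hence (9) fails with probability at most $e^{-m}$ when $C$ is large. Taking a $1/2$-net on each support requires at most $(5n)^{N_0}=e^{o(m)}$ points, so a union bound applies.

We now bound $\Gamma$ for $\Phi=M$ on these events. Setting $\sigma_v^i$ to $\lambda$ changes $M$ by $e_vz^T+ze_v^T$, where $z=z^{v,i,\lambda}$ is supported on $S_v$. On that set, Taylor's formula gives

$$z_w=f'(Y_{vw})\frac{\varphi(\lambda,\sigma_w^i)-\varphi(\sigma_v^i,\sigma_w^i)}{\sqrt{m(k-1)}}+O(1/m).$$

In particular, $\sum_{i,\lambda}\|z\|^2\le CN_0$. For any $y$, apply (9) to the vector $(f'(Y_{vw})y_w)_{w\in S_v}$, which does not depend on $i$. The square of the sum involving $\sigma_v^i$ is at most the total of the corresponding squares over all $k$ labels. We obtain

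$$\sum_{i,\lambda}\langle z,y\rangle^2\le C\Big(1+\frac{N_0}m\Big)\sum_{w\in S_v}y_w^2.\tag{10}$$

The square of the change in $M$ is $\|z\|^2e_ve_v^T+zz^T$. By symmetry of $Y$, each $w$ lies in at most $N_0$ of the sets $S_v$. Summing over $v$ gives $\|\Gamma\|\le CN_0$.

For the scalar $\Phi=(M\mathbf 1_\lambda)_v$, the sites at $v$ contribute at most $CN_0$ to $\Gamma$, by (10). The sites at each $w\in S_v$ contribute $O(1)$ in total, and the other sites contribute nothing. So again $\Gamma\le CN_0$.

In both cases $\|\Gamma\|\le Cn^2$ always holds. Lemma 7 and Markov's inequality now give

$$P\big(\|\Phi-\mathbb E\Phi\|>n^\varepsilon\sqrt{N_0}\big)\le C_jn^{1-2j\varepsilon}.$$

Take $j$ large and use a union bound over $v,\lambda$. $\square$

**Proof of Theorem 2.** (1) Take $t=\min\{2,\rho^{-1/2}\}$. The exponent in Lemma 9 is $-(1-\sqrt\rho)^2$ if $\rho\ge1/4$, and $\rho-1/2$ otherwise. For $\rho<\rho^*(\alpha)$, it is strictly below $-\alpha$.

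Fix $X$ and a node $v$. Reveal the edges not incident to $v$, and the number of neighbors of $v$ in each community. Start with $v$ isolated and add its edges one at a time, each to a uniform non-neighbor in the prescribed community. The final graph has the law of $G$. If it is good, there are at most $\Delta$ steps and all intermediate graphs are good.

By Lemma 9 and the triangle inequality, isolating $v$ changes the law of $\Sigma$ given $X$ by at most

$$(\Delta+2)\big(n^{-\alpha-c}+P(G\text{ is not good})\big)=o(1).$$

The same argument then isolates a second node $w$. The resulting law is the same for $X$ and $X^{vw}$. Lemma 4(2) applies with $w$ independent and uniform.

(2) First let $\alpha=0$, so that $1<r<\rho$. By Lemma 8(2), the probability that some node $v$ has $j$ non-neighbors with $M_{uv}>0$ is at most $n^{1+j-jr+o(1)}$. The probability that some node has $j$ neighbors with $M_{uv}<1$ is at most $n^{1-j(\sqrt\rho-\sqrt r)^2+o(1)}$. Both tend to zero for a large fixed $j$. Thus whp $M-A$ has bounded absolute row sums, and Lemmas 2 and 3 apply.

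Now let $\alpha>0$. Given $G$, the statistic $Y_{uv}$ is a fixed affine function of a binomial variable with $m$ trials. Its law is determined by its mean, so $\mathbb E[M_{uv}|G]=\Psi(\mu_{uv})$ for one function $\Psi$. Moderate deviations for the binomial distribution give

$$\Psi(0)=n^{-r+o(1)},\qquad \Psi(\mu)=n^{-h+o(1)}.$$

Differentiating in the binomial success probability gives $|\Psi'(x)|\le\|f'\|_\infty P_x(Y>y_*-2)$, where $P_x$ is the law with mean $x$. This is at most $n^{-r+o(1)}$ for $x=o(1)$, and at most $n^{-h+o(1)}$ for $x=\mu+o(1)$. By Lemma 8(1),

$$\mathbb E[M|G]=\Psi(0)\mathbf 1\mathbf 1^T+(\Psi(\mu)-\Psi(0))A+Q,$$

where $Q$ is symmetric with absolute row sums at most $n^{\alpha-r+o(1)}+n^{-h+o(1)}$.

Put

$$\Lambda=(\Psi(\mu)-\Psi(0))\frac{(a-b)s}k=n^{\alpha-h+o(1)}.$$

By (8), these row sums are $o(\Lambda)$. Lemmas 3 and 10 now verify all hypotheses of Lemma 2, including (2).

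(3) Choose $\varepsilon>0$ with $\rho+\varepsilon<1-\alpha$, and let $T=n^{\rho+\varepsilon}$. Lemma 8(3), with $t>1$ close to one, gives $\mathbb E(\xi_{uv}-T)_+=o(1)$ for good graphs.

Condition on $X$ and on all pairs except $uv$. If $G-uv$ is good, the probability that $uv\in\hat E$ when the edge is present is at most $T$ times this probability when it is absent, plus $o(1)$. Averaging gives

$$P(uv\in\hat E\cap E(G))\le\frac{pT}{1-p}P(uv\in\hat E)+o(p).$$

Since $pT\to0$, summing over all pairs gives $o(ns)$. $\square$

## Abbreviations

SBM: stochastic block model. TV: total variation. whp: with high probability.
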